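# The Smallest Bandwidth for a Gaussian Scan: A Change of Regime at Dimension Four

Claude

*Autonomous unpublished manuscript*

We ask how small the windows of a kernel scan can be if the standardized scan is to stay uniformly close to a Gaussian field, over all locations and all diagonal bandwidth matrices with entries at most one. The density is bounded above and away from zero on the unit cube in $\mathbb{R}^d$, and the kernel is a mixture of boxes with mild decay. We show that the expected number of points in a window must exceed $(\log n)^{\max(2,\,d-2)}$ by a diverging factor. For smooth kernels and $d\ne4$, this condition is also sufficient. In the remaining cases it is sufficient up to a power of $\log\log n$.

## 1 Introduction

Perone Pacifico, Genovese, Verdinelli and Wasserman (2004), called PGVW below, locate clusters by treating a kernel density estimator as a Gaussian field and applying false discovery methods to it. Their justification is a coupling that holds simultaneously for all diagonal bandwidth matrices $H$ with $\det H\ge c_n$. On the scale of the test statistic, its error tends to zero provided that

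$$nc_n\gg(\log n)^2\ \ (d=1),\qquad nc_n\gg(\log n)^4\ \ (d=2),\qquad nc_n\gg n^{d/(d+1)}(\log n)^3\ \ (d\ge3).\tag{1}$$

They use these conditions to set the smallest bandwidth in the scan. In this paper we find out how far (1) can be relaxed. For densities bounded above and away from zero on a cube, the answer is

$$nc_n\gg(\log n)^{\max(2,\,d-2)}.\tag{2}$$

Condition (2) is necessary for all the kernels of Section 2. It is sufficient for the smooth ones when $d\ne4$, and sufficient up to a power of $\log\log n$ otherwise.

The two exponents have different origins. The exponent 2 comes from the skewness of a window count. The exponent $d-2$ comes from the number of window shapes. There are about $(\log n)^{d-1}/c_n$ essentially different windows of volume $c_n$, while a sample carries about $n\log n$ relevant bits. If the first number is the larger, the sample cannot imitate a Gaussian field. Most of our work goes into showing that there is no third obstruction.

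The conditions (1) come from couplings of the empirical distribution function (Komlós, Major and Tusnády 1975, Tusnády 1977, Massart 1989). For $d\ge3$, the published couplings of this kind that we know of lose a power of $n$; see Rio (1994), Dedecker, Merlevède and Rio (2014), and the review in Cattaneo, Masini and Underwood (2026, Appendix E.2). More is known for a single bandwidth $hI$. Under regularity conditions, Rio (1994) needs $nh^d\gg(\log n)^{\max(2,d)}$, and Cattaneo and Yu (2025) reduce the exponent to $\max(2,d/2)$ for Lipschitz kernels. Our lower bound shows that, for $d\ge5$, their exponent cannot hold uniformly over diagonal bandwidths. Lower bounds for unstandardized processes indexed by boxes and balls go back to Beck (1985). Barriers to Gaussian approximation are also the subject of the recent preprint arXiv:2612.19842.

## 2 The Scan Process

Let $X_1,\dots,X_n$ be independent with law $F$ and density $f$ on $S=[0,1)^d$. Throughout, we assume

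$$0<a\le f\le b<\infty\quad\text{on }S.\tag{3}$$

No continuity is required, so clusters may have sharp edges. We write $L=\log n$, $F(g)=\int g\,dF$, and $|B|$ for the volume of $B$. Constants $c,C>0$ depend only on $d$, $a$, $b$ and the kernel, and $n$ is assumed large.

A *box* is a product of intervals. The kernel $\varphi$ is a probability density with

$$\varphi(x)=\int 1_B(x)\,d\mu(B),\qquad \varphi(x)\le \frac{C}{1+\|x\|},\tag{4}$$

where $\mu$ is a finite signed measure on the boxes whose sides have length at most one. We call $\varphi$ *smooth* if, in addition,

$$\varphi(x)=\sum_{k}w_k\prod_{i=1}^d g_{ki}(x_i),\qquad\sum_k|w_k|<\infty,\tag{5}$$

where each $g_{ki}$ is absolutely continuous, vanishes outside an interval of length one, and has a derivative of total variation at most one.

**Remark 1.** PGVW take $\varphi$ to be the distribution function of a finite signed measure. Any such kernel with compact support satisfies (4): intersect the orthants with a box containing the support and cut them into unit pieces. A partition of unity shows that the Gaussian kernel and the product triangular and Epanechnikov kernels are smooth. □

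Put $K_H(s)=\varphi(H^{-1}s)/\det H$, $\widehat f_H(s)=n^{-1}\sum_iK_H(s-X_i)$ and $f_H=\mathbb{E}\widehat f_H$. Let $\mathbb{B}$ be an $F$-Brownian bridge, the centered Gaussian process with covariance $F(gg')-F(g)F(g')$. We compare

$$\widehat A_n(s,H)=\sqrt{n\det H}\,\big(\widehat f_H(s)-f_H(s)\big)\quad\text{and}\quad A_n(s,H)=\sqrt{\det H}\;\mathbb{B}\big(K_H(s-\cdot)\big),$$

taking a measurable version of the latter. These are the processes in Theorem 1 of PGVW with $\delta=1/2$. For small windows inside $S$, their variances are of order one.

A *coupling* is any joint construction of the sample and $\mathbb{B}$. Every centered Gaussian process with the covariance of $A_n$ arises from a bridge on an enlarged probability space, so this is no restriction. The error of a coupling is

$$\Delta_n=\sup_{s\in\mathbb{R}^d,\ H\in\mathcal H_n}\big|\widehat A_n(s,H)-A_n(s,H)\big|,$$

where $\mathcal H_n$ consists of the diagonal matrices with entries in $(0,1]$ and determinant at least $c_n\in(0,1]$.

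## 3 The Critical Bandwidth

Assumptions (3) and (4) are in force in all that follows. Let

$$\kappa=\max(2,d-2),\qquad \Lambda=\begin{cases}L& d\le3\\ L\log L& d=4\\ L^{(d-2)/2}& d\ge5.\end{cases}$$

Thus $\Lambda^2=L^\kappa$ unless $d=4$.

**Theorem 1** *Fix $M\ge1$ and suppose that $nc_n\le ML^\kappa$. Under every coupling, $\mathbb{P}(\Delta_n\ge\epsilon_M)\to1$, where $\epsilon_M=cM^{-1/2}$ for $d\le4$ and $\epsilon_M=e^{-CM}$ for $d\ge5$.*

**Theorem 2** *Suppose that $L\le nc_n\le\sqrt n$. There is a coupling under which, with probability at least $1-Cn^{-2}$,*

$$\Delta_n\le \frac{C\Lambda}{\sqrt{nc_n}}\quad\text{if $\varphi$ is smooth},\qquad \Delta_n\le \frac{C\Lambda\,(\log nc_n)^{2d}}{\sqrt{nc_n}}\quad\text{in general}.$$

Theorem 1 is proved in Sections 4 and 5, and Theorem 2 in Section 6. Together they give our main result.

**Theorem 3** *If $\varphi$ is smooth and $d\ne4$, then couplings with $\Delta_n\to0$ in probability exist if and only if*

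$$\frac{nc_n}{(\log n)^{\max(2,\,d-2)}}\to\infty.\tag{6}$$

*For every $d$ and every kernel satisfying (4), condition (6) is necessary, and $nc_n/\{L^\kappa(\log L)^{4d+2}\}\to\infty$ is sufficient. Under either sufficient condition, the convergence can be made almost sure.*

Proof: If (6) fails, then $nc_n\le ML^\kappa$ along a subsequence, and Theorem 1 applies. For sufficiency, apply Theorem 2 with $\min(c_n,n^{-1/2})$ in place of $c_n$, which only enlarges $\mathcal H_n$. For almost sure convergence, start from one infinite sample, draw the $n$th bridge from its conditional law given $X_1,\dots,X_n$, and use the Borel–Cantelli lemma. ■

**Remark 2.** Under our assumptions, (1) is sharp for $d=1$. For smooth kernels it is too strong by a factor $(\log n)^2$ when $d=2$, and by a power of $n$ when $d\ge3$. The theorem of PGVW does not assume (3) or bound the entries of $H$. Theorem 1 limits any improvement of it in that generality as well. □

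## 4 An Example with One Bandwidth

We first show that skewness is visible in the maximum of the scan. The calculation is Cramér's change of measure.

Proof of Theorem 1 for $d\le4$: Let $v=ML^2/n$ and $H=v^{1/d}I\in\mathcal H_n$. Divide $S$ into $p=\lfloor n^{1/(4d)}\rfloor^d$ equal cubes $Q_t$ with centers $s_t$. Put

$$\phi_t=\varphi(H^{-1}(s_t-\cdot)),\qquad \sigma_t^2=v^{-1}F(\phi_t^21_{Q_t})\in[c,C],\qquad u=\sqrt{2\log p}.$$

By (4), $\phi_t\le n^{-1/(2d)}$ outside $Q_t$. Hence $A_n(s_t,H)$ has variance at most $\sigma_t^2+Cn^{-1/(2d)}$, and a union bound gives

$$\mathbb{P}\Big(\max_tA_n(s_t,H)/\sigma_t>u\Big)\le C/u\to0.\tag{7}$$

To study the law of the empirical maximum, extend the sample and let $\eta=\sum_{i\le N}\delta_{X_i}$, where $N$ is an independent Poisson variable with mean $n$. Replacing $n$ points by $N$ changes the sums $\sum_i\phi_t(X_i)$ by amounts whose expected total is at most $Cpv\sqrt n\to0$. By Bernstein's inequality, the centered contributions from outside $Q_t$ are uniformly negligible. Therefore, uniformly in $t$,

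$$\frac{\widehat A_n(s_t,H)}{\sigma_t}=\zeta_t+o_P(1),\qquad\zeta_t=\int g_t\,d(\eta-nF),\qquad g_t=\frac{\phi_t1_{Q_t}}{\sigma_t\sqrt{nv}}.$$

The $\zeta_t$ are independent. Fix $t$ and drop the subscript. We have $nF(g^2)=1$, $0\le g\le C/\sqrt{nv}$ and $nF(g)\le C\sqrt{nv}$. With the Cauchy–Schwarz inequality, these show that $k_3=nF(g^3)$ is of exact order $(nv)^{-1/2}$. So $w=k_3u^2$ lies between $cM^{-1/2}$ and $CM^{-1/2}$.

Let $\Psi(\theta)=nF(e^{\theta g}-1-\theta g)$ be the cumulant generating function of $\zeta$, and take $\theta=u-2w/5$. Since $\theta^4\|g\|_\infty^2=O(1)$, Taylor expansion gives

$$\Psi'(\theta)=\theta+\tfrac12k_3\theta^2+O(1/u)=u+\frac w{10}+O(1/u),$$

$$\theta\Psi'(\theta)-\Psi(\theta)=\tfrac12\theta^2+\tfrac13k_3\theta^3+O(1)=\frac{u^2}2-\frac{wu}{15}+O(1).$$

Under the law tilted by $e^{\theta\zeta}$, the variable $\zeta-\Psi'(\theta)$ is a compensated Poisson integral whose variance tends to one and whose integrand tends to zero uniformly. It is thus asymptotically standard normal, uniformly in $t$, and falls in $[0,w/30]$ with probability bounded away from zero. Undoing the tilt,

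$$\mathbb{P}\big(\zeta\ge\Psi'(\theta)\big)\ge p^{-1}\exp\{wu/30-O(1)\}.$$

Since $wu\to\infty$, independence gives $\max_t\zeta_t\ge u+cM^{-1/2}$ with probability tending to one. Comparison with (7) finishes the proof. ■

## 5 An Example with Many Bandwidths

The second obstruction sets the number of possible samples against a Gaussian small ball probability. This comparison is standard in quantization; see Dereich, Fehringer, Matoussi and Scheutzow (2003). We write $\widetilde\varphi(\xi)=\int e^{-2\pi i\xi\cdot x}\varphi(x)\,dx$.

**Lemma 1** *Fix $M\ge1$. For each $n$, let $\pi_n$ be a probability measure on positive definite matrices with a common determinant $v$, and suppose $\|H\|\to0$ uniformly on its support. Let $E\subset[-n,n]^d$ be a union of $p\ge cnL/M$ unit lattice cubes such that*

$$v\int|\widetilde\varphi(H\xi)|^2\,d\pi_n(H)\ge c/p\qquad\text{for }\xi\in E.\tag{8}$$

*Then, under every coupling, the supremum $\Delta$ of $|\widehat A_n-A_n|$ over $s$ and the support of $\pi_n$ exceeds $e^{-CM}$ with probability tending to one.*

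Proof: Let $\alpha(\xi)$ and $\beta(\xi)$ be the values of the empirical process $n^{-1/2}\sum_i(\delta_{X_i}-F)$ and of $\mathbb{B}$ at the function $e^{-2\pi i\xi\cdot x}$. The Fourier transform of $\widehat A_n(\cdot,H)-A_n(\cdot,H)$ is $\sqrt v\,\widetilde\varphi(H\xi)(\alpha(\xi)-\beta(\xi))$. By Plancherel's identity and (8), almost surely

$$\frac cp\int_E|\alpha-\beta|^2\le\iint(\widehat A_n-A_n)^2\,ds\,d\pi_n\le3^d\Delta^2+o_P(1).$$

The last term is the integral over $s\notin[-1,2]^d$. Its mean is at most $4\sup_H\int_{\|z\|\ge1/\|H\|}\varphi^2$, which tends to zero.

Fix $\epsilon>0$. It suffices to bound the probability that $\int_E|\alpha-\beta|^2\le C\epsilon^2p$. Write $E=\mathcal K+[0,1)^d$ with $\mathcal K\subset\mathbb{Z}^d$. On that event, at least half of the points $u\in[0,1)^d$ satisfy

$$\sum_{k\in\mathcal K}|\alpha(u+k)-\beta(u+k)|^2\le2C\epsilon^2p.\tag{9}$$

By Fubini's theorem, we need only bound the probability of (9) uniformly in $u$.

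The exponentials with frequencies $u+k$ are orthonormal on $S$. The Gram matrix $\Sigma$ of their $2p$ real and imaginary parts therefore has norm at most one and trace $p$. So at least $2p/3$ of its eigenvalues are at least $1/4$. The covariance of $(\beta(u+k))_k\in\mathbb{R}^{2p}$ dominates $a\Sigma$ minus a matrix of rank one. It thus has at least $p/2$ eigenvalues that are at least $a/4$. Project onto $\lceil p/2\rceil$ of the corresponding eigenvectors and multiply the maximum of the density by the volume of a ball. This shows that, for small $\epsilon$, any fixed ball of radius $C\epsilon\sqrt p$ has probability at most $(C'\epsilon)^{p/2}$.

Now round the sample to a grid of mesh $n^{-2}$. This changes each $\alpha(u+k)$ by $O(n^{-1/2})$, and there are at most $e^{2dnL}$ rounded samples. Hence (9) has probability at most $e^{2dnL}(C'\epsilon)^{p/2}$, whatever the coupling. This tends to zero for $\epsilon=e^{-CM}$ with $C$ large. ■

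Fix a number $z_0\le1$, a power of two, such that $|\widetilde\varphi|\ge1/2$ on $[-z_0,z_0]^d$.

Proof of Theorem 1 for $d\ge5$: Choose $v=2^{-k}$ with $ML^{d-2}\le nv<2ML^{d-2}$. Let $\mathcal J$ be the set of integer vectors $j$ with $\sum_ij_i=k$ and all $j_i\ge k/(2d)$. Its size is of order $L^{d-1}$. Let $\pi_n$ be uniform on the matrices $H_j=\mathrm{diag}(2^{-j_i})\in\mathcal H_n$, $j\in\mathcal J$.

The boxes $E_j=\prod_i[z_02^{j_i-1},z_02^{j_i})$ are disjoint unions of unit lattice cubes, and $|\widetilde\varphi(H_j\xi)|\ge1/2$ on $E_j$. Their union $E$ has volume

$$p=(z_0/2)^d\,\#\mathcal J/v\ge cnL/M.$$

On $E$, the left side of (8) is at least $v/(4\,\#\mathcal J)\ge c/p$. Lemma 1 applies. ■

PGVW suggest that their theory extends to nondiagonal bandwidths, with a reservation about one lemma. In the plane, their coupling theorem does not extend.

**Theorem 4** *Let $d\ge2$, and enlarge $\mathcal H_n$ to all positive definite $H$ with $\|H\|\le1$ and $\det H\ge c_n$. If $c_n=o((nL)^{-1/d})$, then $\mathbb{P}(\Delta_n\ge c)\to1$ under every coupling.*

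Proof: Let $w=(nL)^{-1/d}$. Choose $h\to0$ with $h\ge w$ and $v=wh^{d-1}\ge c_n$. Let $H$ have eigenvalue $w$ along a uniformly distributed direction and eigenvalue $h$ orthogonally to it. Suppose $\|\xi\|\le z_0/(2w)$. Then $\|H\xi\|\le z_0$ whenever the direction is within angle $w/h$ of $\xi$. So the left side of (8) is at least $cv(w/h)^{d-1}=cw^d$. The ball of such $\xi$ contains a number of unit lattice cubes of order $w^{-d}=nL$, and Lemma 1 applies. ■

## 6 Theoretical Background

We now prove Theorem 2. We expand a Poisson process in a tensor basis, add noise to the coefficients, and transport their law gradually to a Gaussian one.

Several devices are borrowed. Transport along an interpolation appears in Otto and Villani (2000), Zhai (2018), Bonis (2020) and Fang and Koike (2023). Introducing a Gaussian component while matching three moments is used by Zhilova (2020) and Chernozhukov, Chetverikov and Koike (2023). Working from coarse scales to fine ones follows Komlós, Major and Tusnády (1975). The exponent $\kappa$ comes from the choice of noise in Lemma 3 and from Step 2 of Lemma 4, where terms of degree $k$ are estimated with moments of order $L/k$.

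### 6.1 Preliminaries

We use the piecewise linear basis of Alpert (1993). On a dyadic interval $I$, the functions that are affine on each half and orthogonal to all affine functions form a space of dimension two. Take an orthogonal basis of this space, rescaled from $[0,1)$, with squared norms $|I|$. To the interval $[0,1)$ attach also the functions $1$ and $\sqrt3(2x-1)$.

The tensor products form a uniformly bounded orthogonal basis $\{\psi_R\}$ of $L^2(S)$. We write $R$ both for the index and for the dyadic box that supports $\psi_R$. Each box carries at most $4^d$ functions, and $\int\psi_R^2=|R|$. Put

$$J=\lceil\log_2n\rceil,\qquad C_0=2\sup_R\|\psi_R\|_\infty,\qquad \nu=\max(1,d-2),\qquad\gamma=\tfrac12\min(\nu,3).$$

The *level* of $R$ is $r(R)=J+\log_2|R|$, so that $n|R|$ is within a factor two of $2^{r(R)}$.

The first lemma is a form of hypercontractivity; compare Krakowiak and Szulga (1988).

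**Lemma 2** *Let $p$ be even. Let $\zeta_Q$ be finitely many independent symmetric variables with $\|\zeta_Q\|_k\le\theta_Q\sqrt{k/p}$ for $2\le k\le p$. For real numbers $a_I$ indexed by sets,*

$$\Big\|\sum_Ia_I\prod_{Q\in I}\zeta_Q\Big\|_p^2\le\sum_Ia_I^2\prod_{Q\in I}2e\theta_Q^2.$$

Proof: Since $\binom p{2i}\le\binom{p/2}i(ep/i)^i$, the binomial theorem gives $\mathbb{E}(x+y\zeta_Q)^p\le(x^2+2e\theta_Q^2y^2)^{p/2}$. Write the polynomial as $T_0+T_1\zeta_Q$ and condition on the other variables. The triangle inequality in $L^{p/2}$ bounds its squared norm by $\|T_0\|_p^2+2e\theta_Q^2\|T_1\|_p^2$. Now use induction. ■

**Lemma 3** *There is a random variable $U$, with law depending on $n$, such that*

$$\mathbb{P}\big(L^{\nu/2}|U|>C\Lambda\big)\le Cn^{-10}\tag{10}$$

*and the following holds. Let $\varepsilon\ge\max(C_0,42)L^{\nu/2}$ and $\sigma>0$. Let $V=\varepsilon U+\sigma Z$, with $Z$ an independent standard normal, and let $q$ be the density of $V$. For $2\le p\le12L$, put*

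$$\xi(v)=\frac{q(V-v)}{q(V)}-1,\qquad\theta=\min\Big(\frac{p^\gamma}\varepsilon,\frac{\sqrt p}\sigma\Big),\qquad\Xi=\max_{0\le i\le3}\ \sup_{|v|\le C_0}\frac{|\xi^{(i)}(v)|}{\theta^{(i-1)_+}}.$$

*Then $\theta\le1$, each $\xi^{(i)}(v)$ has mean zero, and $\|\Xi\|_k\le C\theta\sqrt{k/p}$ for $2\le k\le p$.*

Proof: Let $y(u)$ solve

$$y'=\chi(y),\qquad y(0)=0,\qquad\chi(y)=\Big(\frac{1+y^2}{1+y^2/L^2}\Big)^{\gamma/2}.$$

Give $U$ the density $q_0(u)\propto\exp\{-\sqrt{1+y(u)^2}\}$. We have $1\le\chi(y)\le\min(L,1+|y|)^\gamma$, so $y(U)$ has density at most $Ce^{-|y|}$. When $|y(U)|\le10L$,

$$|U|\le\int_0^{10L}\frac{dy}{\chi(y)}\le C\int_0^{10L}\frac{dy}{(1+y)^{\gamma}}.$$

The last integral is of order $\sqrt L$, $\log L$ and $1$ for $d\le3$, $d=4$ and $d\ge5$ respectively. This proves (10).

The bound $\theta\le1$ follows from $12^{3/2}<42$. The means vanish because $\int q=1$ and $\int q^{(i)}=0$ for $i\ge1$. Since $\xi(0)=0$, it remains to show that

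$$\Big\|\sup_{|v|\le C_0}|\xi^{(i)}(v)|\Big\|_k\le C\big(\theta\sqrt{k/p}\big)^i,\qquad i=1,2,3.\tag{11}$$

The variable $\xi^{(i)}(v)$ is the conditional expectation, given $V$, of the corresponding variable for either summand of $V$ alone. By Jensen's inequality, we may work with whichever summand attains the minimum in $\theta$.

Consider $\varepsilon U$. From $|\chi'|+|\chi''|\le C\chi$ we get $|q_0^{(i)}|\le C\chi(y)^iq_0$. A shift of $u$ by at most $C_0/\varepsilon\le L^{-\gamma}$ changes $y$ by at most one, and so changes $q_0$ and $\chi(y)$ by bounded factors. The supremum is therefore at most $C\varepsilon^{-i}(1+|y(U)|)^{\gamma i}$, whose $L^k$ norm is at most $C(k^\gamma/\varepsilon)^i$. As $\gamma\ge1/2$, this gives (11).

If instead $\theta=\sqrt p/\sigma$, then $\sigma^2\ge p$. The supremum for $\sigma Z$ is at most $C\sigma^{-i}(1+|Z|)^ie^{C_0|Z|/\sigma}$. Its $L^k$ norm is at most $C(\sqrt k/\sigma)^i$, which again gives (11). ■

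We also need the superposition principle (Ambrosio, Gigli and Savaré 2008, Theorem 8.2.1). Let $(\mu_t)_{0\le t\le T}$ be a weakly continuous family of probability measures on a Euclidean space. Suppose that $\partial_t\mu_t+\mathrm{div}(w_t\mu_t)=0$ in distributions, for a Borel vector field with $\iint\|w_t\|^2d\mu_t\,dt<\infty$. Then there is a random absolutely continuous path with marginals $\mu_t$ that solves $\dot y_t=w_t(y_t)$ for almost every $t$.

### 6.2 Coupling the Coefficients

Let $\eta$ be a Poisson process with intensity $nF$, and put $P(g)=\int g\,d(\eta-nF)$. Let $W$ be Gaussian noise with covariance $nF(gg')$.

**Lemma 4** *Fix an integer $r_0\in[0,J]$. There is a coupling of $\eta$ and $W$ under which, with probability at least $1-Cn^{-3}$, every $R$ satisfies*

$$|P(\psi_R)-W(\psi_R)|\le C\Lambda\,(1+|r-r_0|)^d\,2^{(r_0-r_+)_+/4},\qquad r=r(R).\tag{12}$$

Proof: Negative levels need no coupling. With probability $1-O(n^{-3})$, every dyadic box of level zero contains at most $CL$ points, and then $|P(\psi_R)|\le CL$ whenever $r<0$. At such a level there are at most $Cn2^{-r}(L-r)^{d-1}$ variables $W(\psi_R)$, each with variance at most $C2^r$. A union bound shows that they too are all at most $CL$ in absolute value.

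We therefore keep only the indices of nonnegative level, of which there are at most $n^2$. Order them so that $Q\prec R$ implies $|Q|\ge|R|$, and write $\psi(x)=(\psi_R(x))_R$.

*Step 1: the interpolation.* Let $\Pi^\lambda$ and $\bar\Pi^\lambda$ be compensated Poisson integrals of $\psi$ with intensity $\lambda nF$. Let $\Gamma^\lambda$ be a centered Gaussian vector with the same covariance. Let $\mathcal U=(\varepsilon_RU_R)_R$, where the $U_R$ are independent copies of $U$ and

$$\varepsilon_R=DL^{\nu/2}(1+|r(R)-r_0|)^d.$$

The constant $D\ge\max(C_0,42)$ is fixed in Step 2. Until then, no constant $C$ depends on it. With independent summands, define

$$Y_t=\begin{cases}\Pi^{1-t}+2\bar\Pi^{t/8}+\Gamma^{t/2}+\mathcal U&0\le t\le1\\ 2\bar\Pi^{(2-t)/8}+\Gamma^{t/2}+\mathcal U&1\le t\le2.\end{cases}$$

For a smooth, compactly supported $G$, let

$$\mathcal L_zG(y)=n\int\Big\{G(y+z\psi)-G(y)-z\psi\cdot\nabla G(y)-\tfrac12z^2\psi^{\mathsf T}\nabla^2G(y)\psi\Big\}dF.$$

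The covariance of $Y_t$ does not depend on $t$, so adding the generators of the summands gives

$$\frac d{dt}\mathbb{E}G(Y_t)=\begin{cases}\mathbb{E}\big(\tfrac18\mathcal L_2G-\mathcal L_1G\big)(Y_t)&0<t<1\\ -\tfrac18\mathbb{E}\,\mathcal L_2G(Y_t)&1<t<2.\end{cases}\tag{13}$$

By (3) and orthogonality, the covariance of $\Gamma^{t/2}$ dominates the diagonal matrix with entries $\sigma_R^2=atn|R|/2$. So $Y_t$ is the sum of $V=(\varepsilon_RU_R+\sigma_RZ_R)_R$ and a vector independent of $V$. The coordinates of $V$ are independent. Let $\xi_R$ be the random function that Lemma 3 associates with $V_R$.

We carry out each jump one coordinate at a time. For $0\le u\le1$, let $\psi^{R,u}$ have coordinates $\psi_Q$ for $Q\prec R$, $u\psi_R$ for $Q=R$, and zero otherwise. Then

$$G(y+z\psi)-G(y)=z\sum_R\psi_R\int_0^1\partial_RG(y+z\psi^{R,u})\,du.$$

Moving the shift onto the density of $V$ gives

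$$n\int\mathbb{E}\{G(Y_t+z\psi)-G(Y_t)\}\,dF=z\sum_R\mathbb{E}\big[\partial_RG(Y_t)\,\Phi_R(z)\big],$$

where

$$\Phi_R(z)=n\int_0^1\!\!\int\psi_R(x)\prod_{Q\preceq R}\Big\{1+\xi_Q\big(z\psi_Q^{R,u}(x)\big)\Big\}\,dF(x)\,du.$$

Subtract from both sides their quadratic Taylor polynomials in $z$, and put $\Phi^\circ_R(z)=\Phi_R(z)-\Phi_R(0)-z\Phi_R'(0)$. Then (13) becomes

$$\frac d{dt}\mathbb{E}G(Y_t)=\sum_R\mathbb{E}\big[\partial_RG(Y_t)\,b_R(t)\big],\qquad b_R(t)=\begin{cases}\tfrac14\Phi_R^\circ(2)-\Phi_R^\circ(1)&t<1\\-\tfrac14\Phi_R^\circ(2)&t>1.\end{cases}\tag{14}$$

For $t<1$ the terms in $\Phi_R''(0)$ cancel. Hence

$$|b_R(t)|\le C\int_0^2|\Phi_R^{(l)}(z)|\,dz,\qquad l=3\text{ for }t<1,\quad l=2\text{ for }t>1.\tag{15}$$

*Step 2: the velocity.* Fix $t$, $z\in[0,2]$, and $R$ of level $r$. Put $j=(r_0-r)_+$ and $\omega=\min(1,L/\sigma_R^2)$. We claim that, with $\beta=C2^{r+j/4}\omega^{l/2}$,

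$$\|\Phi_R^{(l)}(z)\|_2\le\beta,\qquad\mathbb{E}\big(|\Phi_R^{(l)}(z)|-\beta\big)_+\le\beta n^{-10}.\tag{16}$$

Expanding the product gives $\Phi_R^{(l)}(z)=\sum_{k\ge1}T_k$, where $T_k$ is the sum, over sets $I$ of $k$ indices $Q\preceq R$, of

$$T_I=n\iint\psi_R\ \partial_z^l\prod_{Q\in I}\xi_Q(z\psi_Q^{R,u})\,dF\,du.$$

Let $p=p_k$ be the smallest even integer that is at least $10L/k$. With $\bar k=\min(k,L)$, we have $p\le12L/\bar k$. Let $\theta_Q$ and $\Xi_Q$ be as in Lemma 3 for this $p$. Note that $\theta_Q^2\le\min(1,12\omega)$ for $Q\preceq R$.

Replace each $\xi_Q$ by $e_Q(\xi_Q-\xi_Q^*)$, where $\xi_Q^*$ is an independent copy and $e_Q$ is an independent random sign. This does not decrease $\|T_k\|_p$, because $T_k$ is multilinear in independent centered random functions. By Leibniz's rule, $T_I$ becomes $\prod_{Q\in I}e_Q$ times a quantity bounded in absolute value by

$$a_I\prod_{Q\in I}(\Xi_Q+\Xi_Q^*),\qquad a_I=Ck^3\omega^{(l-k)_+/2}\,n\,\Big|R\cap\bigcap_{Q\in I}Q\Big|.$$

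Here we used that $l$ derivatives shared among $k$ factors have orders $i_Q$ with $\sum(i_Q-1)_+\ge l-k$. Every mixed moment of the signs is zero or one. So the $p$th moment can only increase when these quantities are replaced by their bounds. Lemmas 2 and 3 now give

$$\|T_k\|_p^2\le\sum_{\#I=k}a_I^2\prod_{Q\in I}C\theta_Q^2\le4^r\omega^{(l-k)_+}\frac{C^k\,\mathbb{E}\,\Theta(x,y)^k}{k!},\tag{17}$$

where $x,y$ are independent and uniform on $R$, and

$$\Theta(x,y)=\sum_{Q\preceq R:\ x,y\in Q}\theta_Q^2.$$

Let the smallest dyadic box containing $x$ and $y$ have volume $2^{1-\tau}|R|$. Then $\tau-1$ is a sum of $d$ independent geometric variables with parameter $1/2$, so $\mathbb{E}2^{\tau/2}\le C$. For $i\ge0$, at most $C\min(\tau+i,L)^{d-1}$ indices of level $r+i$ contain both points. We sum each of the two bounds on $\theta_Q^2$ over $i$. For the first, use $\tau+i\le(\tau+j)(1+|r+i-r_0|)$. For the second, use $\sigma_Q^2=2^i\sigma_R^2$. The result is

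$$\Theta\le C\min(\tau+j,L)^{d-1}\min\Big(\frac{p^{2\gamma}}{D^2L^\nu},\frac p{\sigma_R^2}\Big).$$

The inequality $s^m\le(Cm)^m2^{s/2}$ shows that

$$\mathbb{E}\min(\tau+j,L)^{(d-1)k}\le C^k2^{j/2}\,\bar k^{(d-1)k}.$$

Since $k!\ge(\bar k/e)^k$, (17) becomes

$$\|T_k\|_p^2\le4^r2^{j/2}\omega^{(l-k)_+}x_k^k,\qquad x_k=C\bar k^{\,d-2}\min\Big(\frac{(L/\bar k)^{2\gamma}}{D^2L^\nu},\frac L{\sigma_R^2}\Big).$$

The dimension enters at this point. Because $d-2\le\nu$ and $2\gamma\le\nu$,

$$x_k\le CD^{-2}(\bar k/L)^{\nu-2\gamma}\le CD^{-2}.$$

We also have $x_k\le Ck^d\omega$. Use this second bound for $\min(k,l)$ of the factors $x_k$ and the first for the others. For a sufficiently large constant $D$, which we now fix,

$$e^k\|T_k\|_{p_k}\le\beta_k:=C2^{r+j/4}\omega^{l/2}2^{-k}.$$

It follows that

$$\mathbb{E}(|T_k|-\beta_k)_+\le\beta_k\,\mathbb{E}|T_k/\beta_k|^{p_k}\le\beta_ke^{-kp_k}\le\beta_kn^{-10}.$$

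Summing over $k$ proves (16).

*Step 3: the coupling.* By (14), the laws of $Y_t$ solve the continuity equation with velocity $w_t(y)=\mathbb{E}[b(t)\mid Y_t=y]$. By (15), (16) and Jensen's inequality,

$$\|w_{t,R}(Y_t)\|_2\le\beta_R(t),\qquad\mathbb{E}\big(|w_{t,R}(Y_t)|-\beta_R(t)\big)_+\le\beta_R(t)n^{-10},$$

where $\beta_R(t)=C2^{r+j/4}\min\{1,L/(t2^r)\}^{l/2}$. Since $\int_0^\infty\min(1,s^{-3/2})\,ds=3$,

$$\int_0^2\beta_R(t)\,dt\le CL\,2^{j/4}.$$

Apply the superposition principle, and then Markov's inequality to the total excess of the velocities over $\beta_R(t)$. We obtain a coupling of $Y_0$ and $Y_2$ under which, with probability $1-O(n^{-3})$,

$$|Y_{2,R}-Y_{0,R}|\le CL\,2^{(r_0-r(R))_+/4}\quad\text{for all }R.$$

Finally, $Y_0$ has the law of $P(\psi)+\mathcal U$, and $Y_2$ has the law of $W(\psi)+\mathcal U'$, where $\mathcal U'$ is distributed as $\mathcal U$. Draw $(\eta,\mathcal U)$ and $(W,\mathcal U')$ from their conditional laws given these sums. Bounding both noise vectors by (10) gives (12). ■

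### 6.3 Proof of Theorem 2

*From coefficients to windows.* Let $h\le1\le m$. Let $g$ be absolutely continuous and vanish outside an interval of length $3h$. Suppose that $g$ has variation at most $2$ and $g'$ has variation at most $2m/h$. On the dyadic intervals of length $2^{-j}$, the coefficients $|I|^{-1}\int g\psi_I$ have absolute sum at most

$$C\min\{h2^j,\ 1,\ m/(h2^j)\}.$$

The first bound uses $\int|g|\le Ch$. The others use orthogonality to constants and to affine functions, and are needed only for $j\ge1$.

Let $H=\mathrm{diag}(h_i)\in\mathcal H_n$, and let $\phi=\prod_ig_i(x_i)$ be a product of such functions with parameters $h_i$ and $m$. Its expansion converges absolutely and uniformly on $S$, and we define $W(\phi)$ by this series. Put $\rho=J+\log_2\det H$ and $\ell_i=j_i+\log_2h_i$. A box with sides $2^{-j_i}$ has level $r=\rho-\sum_i\ell_i$. On the event (12),

$$|P(\phi)-W(\phi)|\le C\Lambda\sum_{j_1,\dots,j_d\ge0}(1+|r-r_0|)^d\,2^{(r_0-r_+)_+/4}\prod_i\min(2^{\ell_i},1,m2^{-\ell_i}).\tag{18}$$

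Write $\phi_{s,H}=\varphi(H^{-1}(s-\cdot))$.

*Smooth kernels.* Take $r_0=\lfloor J+\log_2c_n\rfloor\le\rho$ and $m=1$. The summand in (18) is at most

$$(1+\rho-r_0)^d\prod_i(1+|\ell_i|)^d\,2^{-3|\ell_i|/4}.$$

Summing over $j$ and over the terms of (5), we get, for all $s$ and $H\in\mathcal H_n$,

$$\frac{|P(\phi_{s,H})-W(\phi_{s,H})|}{\sqrt{n\det H}}\le C\Lambda(1+\rho-r_0)^d\,2^{-\rho/2}\le\frac{C\Lambda}{\sqrt{nc_n}}.\tag{19}$$

*General kernels.* Take $r_0=0$ and $m=n\det H$. The sum in (18) is then at most $C(\log m)^{2d}$.

Let $B$ be a box with sides of length at most $h_i$. Enlarge, or shrink, its $i$th side by $h_i/m$ at each end, and average the indicator over shifts in $\prod_i[-h_i/m,h_i/m]$. This gives functions $\phi^-\le1_B\le\phi^+$ to which (18) applies. Each is an average of indicators of boxes $B'$ with $|B'\triangle B|\le C/n$. In particular,

$$P(\phi^-)-C\le P(1_B)\le P(\phi^+)+C.$$

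Take the version of $W$ that is continuous on boxes. The differences $W(1_B-1_{B'})$ with $|B'\triangle B|\le C/n$ have bounded variance, and their covering numbers at radius $u$ are polynomial in $n/u$. By Dudley's entropy bound and Gaussian concentration, they are all at most $C\sqrt L$ in absolute value with probability $1-O(n^{-3})$. The series for $W(\phi^\pm)$ agrees with the corresponding average of $W(1_{B'})$, simultaneously for all $B$ and $H$, since both are continuous in these parameters. Therefore

$$|P(1_B)-W(1_B)|\le C\Lambda(\log m)^{2d}.$$

Define $W(\phi_{s,H})$ by integrating over the boxes in (4). As $m\ge nc_n$, we obtain the final bound in (19) with the extra factor $(\log nc_n)^{2d}$.

*Fixed sample size.* Realize $\eta$ as $\sum_{i\le N}\delta_{X_i}$, with $N$ Poisson and independent of an infinite sample. Put

$$S_k(\phi)=\sum_{i\le k}\{\phi(X_i)-F(\phi)\},\qquad\mathbb{B}(\phi)=n^{-1/2}\{W(\phi)-F(\phi)W(1)\}.$$

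Then $\mathbb{B}$ is an $F$-Brownian bridge and $S_N(\phi)=P(\phi)-F(\phi)P(1)$. For $\phi=\phi_{s,H}$,

$$\sqrt{n\det H}\,(\widehat A_n-A_n)(s,H)=(P-W)(\phi)-F(\phi)(P-W)(1)+(S_n-S_N)(\phi).$$

The first term has been bounded. Since $F(\phi)\le b\det H$, (12) shows that the second contributes at most $C\Lambda L^d/\sqrt n$ to $\Delta_n$.

For the third, $|N-n|\le C\sqrt{nL}$ with probability $1-O(n^{-3})$. Condition on $N$ and apply Bernstein's inequality to the boxes with corners on a grid of mesh $1/n$. Every box in $S$ lies between two of these whose volumes differ by $O(1/n)$. So with probability $1-O(n^{-3})$, every box satisfies

$$|(S_n-S_N)(1_B)|\le C\big(\sqrt{|N-n|\,|B|\,L}+L\big).$$

By (4), the third term contributes at most $Cn^{-1/4}L^{3/4}+CL/\sqrt{nc_n}$. Because $nc_n\le\sqrt n$, the last two contributions are both at most $C\Lambda/\sqrt{nc_n}$. ■

## 7 Discussion

We have found the power of $\log n$ at which a kernel scan over diagonal bandwidths ceases to be uniformly Gaussian. Up to dimension four, the power is already forced by one bandwidth. From dimension five on, it is set by the number of window shapes.

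Our lower bounds concern approximation of the whole field. The law of a single functional, such as the maximum, can be approximately Gaussian under weaker conditions (Chernozhukov, Chetverikov and Kato 2014). So Theorems 1 and 4 do not say that a particular false discovery procedure fails below the critical bandwidth. They say that a uniform coupling cannot justify it there.

We do not know whether the factor $(\log\log n)^2$ separating our conditions for smooth kernels at $d=4$ is needed, nor which power of $\log\log n$, if any, is needed for kernels with jumps. For smooth kernels with $d\ge5$ and $nc_n=ML^{d-2}$, we have placed the best error between $e^{-CM}$ and $CM^{-1/2}$. Its exact dependence on $M$ and on the kernel remains open.
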